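# Maximum likelihood empirical Bayes can be polynomially suboptimal when the variance ratio is unbounded

Claude

*Autonomous unpublished manuscript*

**Abstract.** The general maximum likelihood empirical Bayes (GMLEB) estimator of $n$ i.i.d. bounded normal means has nearly parametric regret when the known variances are bounded away from zero and infinity. We show that the lower bound on the variances cannot be dropped. There is a constant $c>0$ such that, for every large $n$, some prior on $[0,1]$ and some standard deviations in $[n^{-2},1]$ give the GMLEB a regret of at least $n^{-1+c}$. In this correctly specified model, the mean of the generalized MLE has error at least $n^{-1/2+c}$ with probability tending to one. The exponent $c$ obtained here is very small. We also prove an oracle inequality for weighted likelihoods, valid for all priors and all positive variances. If each log-likelihood term is weighted by its variance, the regret is $O((\log n)^5/n)$ uniformly over priors on $[0,1]$ and variances in $(0,1]$.

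**MSC subject classifications:** 62C12, 62G05, 62G20.
**Keywords and phrases:** Empirical Bayes, heteroscedasticity, generalized MLE, weighted likelihood, regret lower bound.

**Contents.** 1. Introduction. 2. Main results. 3. A uniform inequality for likelihood ratios. 4. Elements of the lower bound. 5. Proofs.

## 1. Introduction

We observe

$$X_i\mid\theta_i\overset{\rm ind}{\sim}N(\theta_i,\sigma_i^2),\qquad \theta_i\overset{\rm iid}{\sim}G,\qquad i=1,\dots,n,\tag{1.1}$$

where the $\sigma_i>0$ are known and $G$ is unknown. Let $\varphi_\sigma$ be the $N(0,\sigma^2)$ density. Under a prior $H$, the marginal density and the Bayes rule are

$$f_{H,\sigma}=\varphi_\sigma*H,\qquad t_H(x,\sigma)=x+\sigma^2f'_{H,\sigma}(x)/f_{H,\sigma}(x).$$

The oracle uses $\theta_i^*=t_G(X_i,\sigma_i)$. The regret of an estimator $\hat\theta$ is its excess average squared error risk over the oracle, which equals

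$$\mathrm{Reg}(\hat\theta)=\frac1n\sum_{i=1}^n\mathbb E(\hat\theta_i-\theta_i^*)^2.\tag{1.2}$$

For $0\le\gamma\le2$, define

$$\widehat G_\gamma\in\arg\max_H\sum_{i=1}^n\sigma_i^\gamma\log f_{H,\sigma_i}(X_i),\qquad \hat\theta^{(\gamma)}_i=t_{\widehat G_\gamma}(X_i,\sigma_i),\tag{1.3}$$

where $H$ ranges over all distributions and any measurable choice of maximizer is allowed. Then $\widehat G=\widehat G_0$ is the generalized MLE of Kiefer and Wolfowitz [6], and $\hat\theta^{(0)}$ is the GMLEB.

Jiang and Zhang [5] analyzed the GMLEB for equal variances. Jiang [4] proved an oracle inequality for (1.1), assuming that all $\sigma_i$ lie between two positive constants. Soloff, Guntuboyina and Sen [11] extended the theory to several dimensions. For bounded priors, their bound on (1.2) is $1/n$ times a power of $\log n$. Chen [1] allowed the prior to depend on $\sigma_i$. These results also require two-sided bounds on the variances.

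For equal variances, recent work has shown maximum likelihood to be highly adaptive. With a support constraint, it is within a factor $\log\log n$ of the minimax regret for bounded priors [2], and it attains parametric rates at a fixed finitely supported prior [14]. Without a constraint, it estimates the marginal density nearly optimally on each bounded interval, for every prior [3].

One might therefore expect the lower bound on the $\sigma_i$ to be only a technical convenience. An observation with smaller variance is more informative about $G$, and its own mean is easier to estimate. The question is whether the likelihood combines observations of very different precision correctly.

We show that it need not. The GMLEB can lose a power of $n$ although the prior is bounded, the variances are at most one, and the model is correct. Precise observations are overfitted at many locations, and the resulting small biases add up. This resembles the incidental parameter effect of Neyman and Scott [8], but it occurs after the incidental parameters have been integrated out. We know of no earlier polynomial gap for the GMLEB in model (1.1) with a bounded prior. We also show that the loss is avoidable, because $\hat\theta^{(2)}$ needs no lower bound on the variances.

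Section 2 states the results and outlines the lower bound. Section 3 gives a likelihood inequality used in both main proofs. Section 4 constructs and analyzes the example. Section 5 completes the proofs.

## 2. Main results

### 2.1. A lower bound for the GMLEB

**Theorem 1.** *There is a constant $c>0$ with the following property. For every sufficiently large $n$, there are a finitely supported prior $G=G_n$ on $[0,1]$ and nonrandom $\sigma_1,\dots,\sigma_n\in[n^{-2},1]$, taking $O(\log n)$ distinct values, such that under (1.1)*

$$\mathbb P\Big\{\int y\,d\widehat G(y)-\int y\,dG(y)\ge n^{-1/2+c}\ \text{ for every generalized MLE }\widehat G\Big\}\to1\tag{2.1}$$

*and*

$$\mathrm{Reg}(\hat\theta^{(0)})\ge n^{-1+c}.\tag{2.2}$$

For comparison, the plain average of the $X_i$ estimates $\int y\,dG$ with mean squared error at most $2/n$.

The construction has three parts.

1. A little under $\sqrt n$ observations are almost exact. They act as a linear penalty on the mass that $\widehat G$ places away from the atoms of $G$.

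2. The prior contains many light, skewed pairs of nearby atoms, at which this penalty is weak. The fit widens a pair when the nearby data are overdispersed. It cannot narrow the pair appreciably when they are underdispersed. Skewness turns this one-sided effect into a bias in the pair's center of mass, with the same sign at every pair.

3. The noisier observations could cancel the total bias by moving mass among the remaining atoms. We place those atoms on a tree for which only a small fraction is cancelled per generation. From one generation to the one above, the bias grows by a factor of order $q^5$, while the standard error grows by $q^{19/4}$. Here $q$ is a large constant, and the number of generations is of order $\log n$.

We have not optimized $c$. The theorem separates a power of $n$ from a power of $\log n$, and makes no claim about moderate sample sizes. The exact worst-case rate of the GMLEB is not determined here.

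### 2.2. An oracle inequality for weighted likelihoods

Let $\sigma_u=\max_i\sigma_i$ and $\kappa=\sigma_u/\min_i\sigma_i$. Define

$$\mathcal N_n(G)=\sum_{j\in\mathbb Z}\min\Big\{1,\;nG\big(\sigma_u\sqrt{\log n}\,[j,j+1)\big)\Big\},\qquad \Gamma=\sum_{k=0}^{\lfloor\log_2\kappa\rfloor}2^{(1-\gamma)k}.$$

**Theorem 2.** *There is a universal constant $C$ such that under (1.1), for all $n\ge3$, all priors $G$, all positive $\sigma_i$ and all $\gamma\in[0,2]$,*

$$\mathrm{Reg}(\hat\theta^{(\gamma)})\le C\,\Gamma\,\sigma_u^2\,\mathcal N_n(G)\,\frac{(\log n)^5}{n}.$$

### 2.3. Consequences

**Corollary 1.** *Take suprema over all priors on $[0,1]$ and all $\sigma_1,\dots,\sigma_n\in(0,1]$. For large $n$,*

$$\sup\mathrm{Reg}(\hat\theta^{(2)})\le\frac{C(\log n)^5}{n},\qquad \sup\mathrm{Reg}(\hat\theta^{(0)})\ge n^{-1+c}.$$

*In the same class, $\mathrm{Reg}(\hat\theta^{(0)})\le C\kappa(\log n)^5/n$. The factor $\kappa$ cannot be replaced by $\kappa^a$ with $0\le a<c/2$, even at the cost of a higher power of $\log n$.*

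*Proof.* Here $\sigma_u^2\mathcal N_n(G)\le3$. Also $\Gamma\le2$ for $\gamma=2$, and $\Gamma\le2\kappa$ for $\gamma=0$. The example of Theorem 1 has $\kappa\le n^2$. ∎

Even for equal variances, no estimator has worst-case regret of smaller order than $(\log n/\log\log n)^2/n$ [9]. Thus $\hat\theta^{(2)}$ is minimax over this class up to logarithmic factors.

## 3. A uniform inequality for likelihood ratios

Write $r=10\sqrt{\log n}$ and $d^2(f,\tilde f)=\int(\sqrt f-\sqrt{\tilde f})^2$. Let $\tilde t_H$ be the rule $t_H$ with its denominator replaced by $f_{H,\sigma}\vee(n^{-6}/\sigma)$. We use three known facts.

**(F1) Optimality conditions** [7, 11]. Maximizers in (1.3) exist and are supported in the range of the data. Each satisfies

$$\sum_i\sigma_i^\gamma\frac{\varphi_{\sigma_i}(X_i-y)}{f_{\widehat G_\gamma,\sigma_i}(X_i)}\le\sum_i\sigma_i^\gamma\quad\text{for all }y,$$

with equality $\widehat G_\gamma$-almost everywhere. The usual proof, by differentiation toward a point mass, is unchanged by the weights.

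**(F2) Entropy** [4, Lemma 4 and Theorem 7]. Consider indices with $\sigma_i\in[\sigma/2,\sigma]$, and a set $S$ covered by $s\ge1$ intervals of length $\sigma\sqrt{\log n}$. For fixed $a>0$, the distributions $H$ can be split into at most $\exp(C_as\log^2n)$ classes. Within a class, $\sigma f_{H,\sigma_i}(x)$ and $\tilde t_H(x,\sigma_i)/\sigma$ vary by at most $n^{-a}$, for all these $i$ and all $x\in S$. The cited results give this for one interval after rescaling, and a common refinement gives the general case.

**(F3) Bayes rules.** By [4, Lemmas 1 and 2],

$$(t_H(x,\sigma)-x)^2\le\sigma^2\log\frac1{2\pi\sigma^2f^2_{H,\sigma}(x)},\qquad(\tilde t_H(x,\sigma)-x)^2\le C\sigma^2\log n.$$

By [5, Lemma 1], in the form recorded in [2, (6)], with $d=d(f_{H,\sigma},f_{G,\sigma})$,

$$\sigma^{-2}\int(\tilde t_H-\tilde t_G)^2f_{G,\sigma}\le Cd^2\max\{\log^3n,\log(1/d)\}\le C(\log n)^3(d^2+1/n).$$

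The next lemma is a localized, weighted version of the likelihood argument in [13, 10, 4].

**Lemma 1.** *Let $\mathcal I$ be a set of indices with $\sigma_i\in[\sigma/2,\sigma]$, let $c_i\in[0,1]$, and let $S$ be a Borel set as in (F2), all nonrandom. With probability at least $1-n^{-3}$, for all $H$,*

$$\sum_{i\in\mathcal I}c_i1_S(X_i)\log\frac{f_{H,\sigma_i}}{f_{G,\sigma_i}}(X_i)\le2\sum_{i\in\mathcal I}c_i\int_S\Big(\sqrt{f_{H,\sigma_i}f_{G,\sigma_i}}-f_{G,\sigma_i}\Big)+Cs\log^2n.$$

*Proof.* Use (F2) with $a=4$. In each class, add $n^{-4}/\sigma$ to the densities of one member. This gives functions $f_i^+$ that dominate the class on $S$. Let $Y_i=(f_i^+/f_{G,\sigma_i})^{1/2}(X_i)$ if $X_i\in S$, and $Y_i=1$ otherwise. Then

$$\mathbb EY_i^{c_i}\le(\mathbb EY_i)^{c_i}\le\exp\Big\{c_i\int_S\Big(\sqrt{f_i^+f_{G,\sigma_i}}-f_{G,\sigma_i}\Big)\Big\}.$$

Apply Markov's inequality to $\prod Y_i^{c_i}$ and take a union bound over the classes. Replacing $f_i^+$ by $f_{H,\sigma_i}$ changes the sum of the integrals by at most $n(2n^{-4}s\sqrt{\log n})^{1/2}\le Cs$. ∎

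## 4. Elements of the lower bound

### 4.1. The prior and the variances

We fix four constants in this order: a large integer $q\ge2^{480}$, a small $\tau>0$, a large $B$, and a large $B'$. Then we let $n\to\infty$. Put

$$g=\lfloor(\log n)/B'\rfloor,\quad \ell=q^4,\quad K=\ell g,\quad \Lambda=q^{19/2},\quad T=q^{5g},$$

$$\varepsilon=4^{-g},\quad\delta=\varepsilon^4,\quad L=\delta^{-3},\quad J=LT,\quad V=\Lambda^{-g}L^{-11},\quad p=\tau_*=e^{-Bg}.$$

We distinguish three sizes of factors.

- The notations $\lesssim$ and $\widetilde O$ hide constants and fixed powers of $\log n$. Such factors are $e^{o(g)}$.
- $Q$ denotes a quantity $e^{Cg}$ with $C$ depending only on $q$ and $\tau$. We take $B$ so large that $Q\sqrt p\le L^{-10}$ at every occurrence.
- $Q'$ denotes a quantity $e^{Cg}$ where $C$ may also depend on $B$. We take $B'$ so large that $Q'\le n^{1/100}$ at every occurrence.

**The tree.** The root $\emptyset$ has generation $|\emptyset|=0$, level $j(\emptyset)=0$ and position $a_\emptyset=0$. A node $u$ with $|u|<g$ has $q^5$ children $v$, one for each choice of

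$$j(v)\in\{\ell|u|+1,\dots,\ell|u|+\ell\},\qquad s_v\in\{4q^2+q,\,4q^2+2q,\dots,5q^2\}.$$

We write $u=v^-$, and set $|v|=|u|+1$ and $a_v=a_u+s_v\tau^{j(v)}$. There are $T$ terminal nodes and at most $2T$ nodes in all.

**The prior.** At $a_v$, put mass

$$\pi_v=c_\pi2^{-j(v)}\Lambda^{-|v|}.$$

To each terminal node $v$, attach $L$ centers $a_v+iL\tau_*$, $1\le i\le L$. Call all these centers $z_1,\dots,z_J$. The *pair* $b$ consists of mass $p/3$ at $z_b-2\delta\tau_*$ and mass $2p/3$ at $z_b+\delta\tau_*$. Choose $c_\pi\in[1/3,1]$ so that the total mass is one. For small $\tau$, this prior $G$ is supported in $[0,1]$.

**The variances.** At level $j\in\{1,\dots,K,*,\infty\}$ there are $m_j$ observations with standard deviation $\tau_j$. Here $\tau_j=\tau^j$ for $j\le K$, and $\tau_\infty=n^{-2}$. Set

$$w_j=c_\pi2^{-j}\tau^{2j}\quad(j\le K),\qquad w_*=\frac{p\tau_*^2}{V},\qquad N=\frac n{w_1+\dots+w_K+w_*}\asymp n.$$

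Let $m_j=\lfloor Nw_j\rfloor$ for $j=2,\dots,K,*$, and let

$$\lambda=\sqrt{m_*/p},\qquad m_\infty=\lfloor\delta\lambda\rfloor.$$

The remaining observations go to level 1. Thus

$$m_j=Nw_j+O(\sqrt n)\quad(j\le K),\qquad \frac VN\le\frac{\tau_*^2}{\lambda^2}\le\frac{2V}N.\tag{4.1}$$

We write $\varphi_j=\varphi_{\tau_j}$, $f_j=f_{G,\tau_j}$, $\hat f_j=f_{\widehat G,\tau_j}$ and $\Delta=\widehat G-G$. The symbol $\sum_{i\in j}$ denotes a sum over the observations at level $j$.

**Clusters.** Fix $j\le K$, and call a node $u$ a *head* if $j(u)\le j$. Assign each node to the last head on its path from the root, and assign each pair along with its terminal node. Summing geometric series shows that the cluster of a head $u$ lies within $6q^2\tau^{j+1}$ of $a_u$. Its mass apart from $a_u$ is at most $2q\pi_u/\Lambda+Jp\le q^{-8}\pi_u$. Moreover,

$$\frac{w_j}{\tau_j^2\pi_u}=2^{j(u)-j}\Lambda^{|u|}.\tag{4.2}$$

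Let $\omega_u(x)=\pi_u\varphi_j(x-a_u)/f_j(x)$, so that $\sum_u\omega_u\le1$. If $|y-a_u|\le\tau_j$, then

$$\tau_j|\varphi_j'(x-y)|/f_j(x)\le\pi_u^{-1}\omega_u(x)e^{2|x-a_u|/\tau_j}.\tag{4.3}$$

### 4.2. Transmission of a bias through the tree

The following proposition supplies an estimating equation for the prior mean. The slope $R'(a_v)$ is the factor by which a displacement near $a_v$ affects the fitted mean, after the masses of the nodes have been refitted.

**Proposition 1.** *There is a signed measure $\nu$ on the points $a_v$, of total mass zero, such that the functions*

$$h_j=\frac{\varphi_j*\nu}{f_j},\qquad\psi_j=w_j\,\varphi_j*h_j,\qquad R(y)=y-\sum_{j=1}^K\big(\psi_j(y)-\psi_j(0)\big)$$

*have the following properties.*

*(i) $R(a_v)=0$ for every node $v$.*

*(ii) $2^{-g}\le R'(a_v)\le2^g$ for every terminal node $v$.*

*(iii) $|R'(y)|\lesssim2^g$ whenever $y$ is within $\tau^{K+1}$ of some $a_v$.*

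*(iv) $\sum_{j\le K}w_j\int h_j^2f_j\le1$. The total variation of $\nu$ and the suprema of $|h_j|$, $|\psi_j|$ and $|R''|$ are at most $Q$.*

*Proof.* In this proof $C$ is an absolute constant. For $v\ne\emptyset$, let

$$\partial_v\Phi=\frac{\Phi(a_v)-\Phi(a_{v^-})}{a_v-a_{v^-}},$$

and regard $\partial_v$ as a signed measure. These measures are linearly independent, so the matrix with entries $\sum_jw_j\int(\varphi_j*\partial_u)(\varphi_j*\partial_v)/f_j$ is positive definite. Hence there is a unique $\nu=\sum_vx_v\partial_v$ with

$$\sum_{j=1}^K\partial_v\psi_j=1\quad\text{for all }v\ne\emptyset.\tag{4.4}$$

This gives (i). Put $x_\emptyset=0$ and

$$\rho_v=1-\sum_{j\le\ell|v|}\psi_j'(a_v),\qquad\xi_v=\frac{\Lambda^{|v|}|x_v|}{100q^4},\qquad M_v=\max_u2^{-\operatorname{dist}(u,v)}\max(|\rho_u|,\xi_u),$$

where dist is the distance in the tree. This slowly varying majorant is modeled on Tao's frequency envelopes [12]. We have $M_u\le2^{\operatorname{dist}(u,v)}M_v$, and $M_v>0$ because $\rho_\emptyset=1$. With $\eta=400q^{-1/2}$,

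$$\Lambda^{|u|}\sum_{v\text{ strictly below }u}|x_v|\le100q^4M_u\sum_{k\ge1}(2q^5/\Lambda)^k\le\eta M_u.\tag{4.5}$$

STEP 1: *Distinct clusters interact weakly.* Fix $j\le K$ and a head $v$, and put $s_{uv}=|a_u-a_v|/\tau_j$. We claim that

$$\sum_{\text{heads }u\ne v}2^{\operatorname{dist}(u,v)}\sqrt{\pi_u/\pi_v}\,e^{-s_{uv}^2/9}\le q^{-8}.\tag{4.6}$$

For each $u$, consider the paths to $u$ and $v$ from their last common ancestor. Let $i\le j$ be the smallest level on these paths, excluding that ancestor.

If $i=j$, then $u$ is a sibling of $v$ at level $j$, a child of $v$ at level $j$, or the parent of $v$. Siblings and children contribute at most $Cqe^{-q^2/9}$. For the parent, $\pi_u/\pi_v\le2^{2\ell}\Lambda$ and $s_{uv}\ge4q^2$, so the contribution is at most $2^{q^4+1}\sqrt\Lambda\,e^{-16q^4/9}$. For large $q$, the total is at most $q^{-8}/2$.

If $i<j$, then $s_{uv}\ge\tau^{-(j-i)}$. The common ancestor is determined by $v$ and $i$, has level at least $i-2\ell$, and is at most $j-i+1$ generations above $u$ and $v$. Hence the number of such $u$, the factor $2^{\operatorname{dist}(u,v)}$ and the ratio $\pi_u/\pi_v$ are each at most $C_q^{j-i}$, where $C_q$ depends only on $q$. The sum over $i<j$ therefore tends to zero with $\tau$, uniformly in $g$. This proves (4.6).

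STEP 2: *The function $\psi_j$ near a head.* For a head $u$, set

$$\alpha_u=(\tau/2)^{j-j(u)}\Lambda^{|u|}x_u/s_u,\qquad\beta_u=2^{j(u)-j}\eta M_u,$$

with $\alpha_\emptyset=0$. Then $|\alpha_u|\le25q^2\tau^{j-j(u)}M_u$.

We expand $\varphi_j*\nu$ term by term. If $j(v)\le j$, both endpoints of $\partial_v$ are heads. The endpoint $a_v$ produces $\alpha_v$, and we charge the other endpoint to $v^-$. If $j(v)>j$, both endpoints lie in one cluster. We bound that term by (4.3) and charge it to the head of the cluster. By (4.2) and (4.5),

$$\frac{w_jh_j(x)}{\tau_j}=\sum_{\text{heads }u}\omega_u(x)\Big\{\alpha_u+\vartheta_u(x)\beta_ue^{2|x-a_u|/\tau_j}\Big\},\qquad|\vartheta_u|\le1.\tag{4.7}$$

Now measure lengths in units of $\tau_j$, and write $\varphi$ for the standard normal density. For a head $v$,

$$0\le1-\omega_v(x)\le q^{-8}e^{|x-a_v|}+2\sum_{u\ne v}\omega_u(x)e^{|x-a_u|}.$$

Also $\omega_u(x)\le\{\pi_u\varphi(x-a_u)/(\pi_v\varphi(x-a_v))\}^{1/2}$, which gives

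$$\int\omega_u(x)e^{2|x-a_u|+2|x-a_v|}\varphi(x-a_v)\,dx\le C\sqrt{\pi_u/\pi_v}\,e^{-s_{uv}^2/9}.$$

For $|y-a_v|\le1$ and $k\le2$, we have $|\varphi^{(k)}(x-y)|\le Ce^{2|x-a_v|}\varphi(x-a_v)$. Subtract $\alpha_v$ from (4.7), integrate against this kernel, and apply (4.6). In the original units, the result is

$$\big|\tau_j^{k-1}\psi_j^{(k)}(y)-\alpha_v1\{k=0\}\big|\le C(\beta_v+q^{-6}M_v),\qquad|y-a_v|\le\tau_j,\quad k=0,1,2.\tag{4.8}$$

STEP 3: *One edge of the tree.* Let $u=v^-$. Here $o(1)$ is a quantity that can be made arbitrarily small, uniformly in $g$ and $v$, by taking $q$ large and then $\tau$ small.

For $j\le\ell|u|$, the points $a_u$ and $a_v$ lie in one cluster, whose head is at tree distance at most $\ell|u|-j+1$ from $u$. By (4.8) with $k=2$, the oscillation of $\sum_{j\le\ell|u|}\psi_j'$ on $[a_u,a_v]$ is at most

$$Cq^2M_u\sum_{k\ge1}(2\tau)^k=o(1)M_u.$$

For $\ell|u|<j\le\ell|v|$, the head of $v$ is $u$ if $j<j(v)$, and is $v$ otherwise. By (4.8) with $k=1$,

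$$\sum_{\ell|u|<j\le\ell|v|}|\psi_j'(a_v)|+\sum_{\ell|u|<j<j(v)}|\partial_v\psi_j|\le C(\eta+\ell q^{-6})M_u=o(1)M_u.$$

For $j\ge j(v)$, both $u$ and $v$ are heads, and we use (4.8) with $k=0$. The levels $j>j(v)$ contribute at most $C\tau M_u$ to $\sum_j|\partial_v\psi_j|$. At $j=j(v)$,

$$\partial_v\psi_j=\Lambda^{|v|}x_v/s_v^2+o(1)M_u.$$

Inserting these estimates into the definition of $\rho_v$ and into (4.4) gives

$$|\rho_v-\rho_u|=o(1)M_u,\qquad\Lambda^{|v|}x_v/s_v^2=\rho_u+o(1)M_u.\tag{4.9}$$

Since $s_v\le5q^2$ and $M_u\le2M_v$, the second relation implies $\xi_v\le(\frac12+o(1))M_v<M_v$.

STEP 4: *Conclusion.* Suppose the maximum defining $M_v$ is attained at $u$. Then $M_u=\max(|\rho_u|,\xi_u)$, and so $M_u=|\rho_u|$. If $u\ne v$, let $u'$ be the neighbor of $u$ in the direction of $v$. By (4.9), $|\rho_{u'}|>|\rho_u|/2$, which contradicts the choice of $u$. Thus $M_v=|\rho_v|$ for all $v$.

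Now (4.9) gives $\rho_v/\rho_{v^-}\in[1/2,2]$, which proves (ii). Property (iii) follows from (4.8). Finally, (4.4) and (4.5) give

$$\sum_jw_j\int h_j^2f_j=\sum_j\int\psi_j\,d\nu=\sum_vx_v\le\sum_v|x_v|\le\eta\le1.$$

The other bounds in (iv) follow because $|h_j|\le\max_v|\nu\{a_v\}|/\pi_v$. ∎

### 4.3. Linearization of the optimality conditions

From now on, all statements hold on an event of probability tending to one, simultaneously for all maximizers $\widehat G$. On this event, $|X_i-\theta_i|\le r\sigma_i$ for all $i$. Define

$$F_j(y)=\sum_{i\in j}\frac{\varphi_j(X_i-y)}{\hat f_j(X_i)}-m_j,\qquad F=\sum_{j=1}^KF_j.$$

By (F1),

$$F+F_*+F_\infty\le0,\quad\text{with equality }\widehat G\text{-almost everywhere}.\tag{4.10}$$

Taking $y=X_i$ shows that each summand satisfies

$$\varphi_j(X_i-y)/\hat f_j(X_i)\le n\exp\{-(X_i-y)^2/(2\tau_j^2)\}.\tag{4.11}$$

This is at most $n^{-49}$ when $|X_i-y|\ge r\tau_j$. Separating those summands from the others, whose sum is at most $n$, gives $|F_j^{(k)}|\le Q'n$ for $k\le3$ and $j\ne\infty$.

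Let $S_j$ be the $r\tau_j$-neighborhood of the support of $G$, and let $d_j=d(\hat f_j,f_j)$. For an atom $a$ of $G$, let $I_a=[a-3r\tau_\infty,a+3r\tau_\infty]$.

**Lemma 2.** *We have*

$$\sum_jm_jd_j^2\lesssim J,\qquad\sum_{j\le K}\sum_{i\in j}\log\frac{\hat f_j}{f_j}(X_i)\lesssim T.\tag{4.12}$$

*For every level $j$,*

$$\int_{S_j^c}\hat f_j+\widehat G\{y:y\text{ is farther than }2r\tau_j\text{ from every atom of }G\}\lesssim J/m_j.\tag{4.13}$$

*For $j\ne\infty$, $\hat f_j\ge f_j/2$ on $S_j$. Finally,*

$$F+F_*\le\delta\lambda\ \text{ everywhere},\qquad|F(a)+F_*(a)|\le Q'n^{1/4}\ \text{ at every atom }a\text{ of }G.\tag{4.14}$$

*Proof.* Apply Lemma 1 to each level with $S=S_j$ and $c_i=1$. We may take $s\le CT$ for $j\le K$, and $s\le CJ$ otherwise. Also

$$2\int_{S_j}\Big(\sqrt{\hat f_jf_j}-f_j\Big)\le-d_j^2+4n^{-50}.$$

Since $\widehat G$ has likelihood at least that of $G$, (4.12) follows. The inequality $\int_{S_j^c}\hat f_j\le2d_j^2+2\int_{S_j^c}f_j$ then gives (4.13).

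The bound on $d_\infty$ gives $\widehat G(I_a)\ge G\{a\}-Q'n^{-1/4}$ for each atom. The $I_a$ are disjoint, so

$$\widehat G(I_a)=G\{a\}\big(1+O(Q'n^{-1/4})\big).$$

For $j\ne\infty$, $x\in S_j$ and $y\in I_a$, the ratio $\varphi_j(x-y)/\varphi_j(x-a)$ tends to one uniformly. Hence $\hat f_j\ge f_j/2$ on $S_j$.

The first part of (4.14) follows from (4.10), because $F_\infty\ge-m_\infty$. For the second part, let $n_a$ count the observations at level $\infty$ with $\theta_i=a$. By Hoeffding's inequality, $n_a=m_\infty G\{a\}+O(Q'n^{1/4})$ for all $a$. Each summand of $F_\infty$ integrates to one under $\widehat G$, so (4.11) gives

$$\int_{I_a}F_\infty\,d\widehat G=n_a-m_\infty\widehat G(I_a)+o(1)=O(Q'n^{1/4}).$$

Now average the equality in (4.10) over $I_a$ with respect to $\widehat G$. On $I_a$, the function $F+F_*$ varies by at most $Q'/n$. ∎

Write $\|\chi\|_j^2=\int\chi^2f_j$ and

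$$Z_j(\chi)=\sum_{i\in j}\chi(X_i)-m_j\int\chi\hat f_j.$$

**Lemma 3.** *Fix a nonrandom family of at most $n^2$ pairs $(j,\chi)$, where $j\ne\infty$, $|\chi|\le Q'$ and $\chi=0$ outside $S_j$. For all of them,*

$$\sum_{i\in j}\frac{\chi f_j}{\hat f_j}(X_i)-m_j\int\chi f_j=Z_j(\chi)+O(Q'),\tag{4.15}$$

$$\Big|\sum_{i\in j}\chi(X_i)-m_j\int\chi f_j\Big|\lesssim\sqrt{m_j}\,\|\chi\|_j+Q'.\tag{4.16}$$

*Moreover, every $\chi$ with $|\chi|\le Q'$, random or not, satisfies*

$$m_j\Big|\int\chi(\hat f_j-f_j)\Big|\lesssim\sqrt{m_jJ}\,\|\chi\|_j+Q'.\tag{4.17}$$

*Proof.* Bound (4.16) is Bernstein's inequality. Bound (4.17) follows from (4.12) and

$$|\hat f_j-f_j|\le2f_j^{1/2}\big|\hat f_j^{1/2}-f_j^{1/2}\big|+\big(\hat f_j^{1/2}-f_j^{1/2}\big)^2.\tag{4.18}$$

For (4.15), consider the mixture densities $f=f_{H,\tau_j}$ with $f\ge f_j/2$ on $S_j$ and $m_jd^2(f,f_j)\le Q'$. By Lemma 2, these include $\hat f_j$. For such $f$,

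$$\int_{S_j}(f-f_j)^2/f\le6d^2(f,f_j).$$

Hence $\chi(1-f_j/f)$ is bounded by $Q'$ and has second moment at most $Q'/m_j$. Its mean is

$$\int\chi(f-f_j)-\int\chi\frac{(f-f_j)^2}f=\int\chi(f-f_j)+O(Q'/m_j).$$

On $S_j$ we have $\tau_jf_j\ge n^{-51}$. Thus (F2) with $a=60$ yields an $n^{-8}$-net of these functions in the supremum norm, chosen among them, with log-cardinality at most $Q'$. By Bernstein's inequality on the net, all their centered sums are $O(Q')$. This proves (4.15). ∎

We apply the lemma to

$$\chi_{j,y,k}(x)=1_{S_j}(x)\,\partial_y^k\varphi_j(x-y)/f_j(x),\qquad k\le2,$$

where $y$ is within $\tau_j$ of an atom $a$. This function is at most $Q'e^{3r}\le Q'$ in absolute value when $|x-y|\le2r\tau_j$, and at most one otherwise. Also $\int\chi_{j,y,k}f_j=1\{k=0\}+O(n^{-40})$ and $\|\chi_{j,y,k}\|_j^2\le C\tau_j^{-2k}/G\{a\}$. Therefore

$$F_j^{(k)}(y)=Z_j(\chi_{j,y,k})+O(Q'),\qquad|F_j^{(k)}(y)|\lesssim\tau_j^{-k}\sqrt{m_jJ/G\{a\}}.\tag{4.19}$$

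The first relation is needed only at finitely many fixed points. The second holds uniformly in $y$, by taking a grid of mesh $1/n$ and using $|F_j^{(k+1)}|\le Q'n$.

The next lemma shows that the levels $j\le K$ have little influence on a typical pair. Put

$$\Phi_b(t)=F(z_b+\tau_*t)/\lambda,\qquad e_b=\sup_{|t|\le3r}\big(|\Phi_b(t)|+|\Phi_b'(t)|\big).$$

**Lemma 4.** *For every node $v$, $|F(a_v)|\le Q\sqrt p\,\lambda$. Moreover,*

$$\max_b\sup_{|t|\le3r}|\Phi_b''(t)|\le Q\tau_*,\qquad\sum_be_b^2\lesssim L^{-6}J.$$

*Proof.* The first claim follows from (4.14) and (4.19) with $j=*$, since $\sqrt{m_*}=\sqrt p\,\lambda$. By (4.19), $|F''|\le Q\sqrt n$ within $\tau^K$ of every node. With (4.1), this bounds $\Phi_b''$.

Let $(c_v)$ be a unit vector indexed by the terminal nodes. At level $j\le K$, the cluster of a head $u$ contains at most $q^{5(g-|u|)}$ terminal nodes. By (4.3), Jensen's inequality for the weights $\omega_u$, and (4.2),

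$$m_j\Big\|\sum_vc_v\chi_{j,a_v,1}\Big\|_j^2\le CN\sum_{\text{heads }u}\Lambda^{|u|}q^{5(g-|u|)}\sum_{v\text{ in the cluster of }u}c_v^2\le CN\Lambda^g.$$

In (4.19), split $Z_j$ into its centered empirical part and the term involving $\hat f_j-f_j$. Bound the first part for each $v$ by (4.16). Bound the Euclidean norm of the second part by (4.17) and duality. Summing over $j\le K$ gives

$$\sum_{v\text{ terminal}}F'(a_v)^2\lesssim N\Lambda^gJ.$$

If the pair $b$ is attached to $v$, Taylor's formula gives $e_b\le CL^2\tau_*|F'(a_v)|/\lambda+Q\sqrt p$. By (4.1),

$$\sum_be_b^2\lesssim L^5V\Lambda^gJ=L^{-6}J.\qquad∎$$

### 4.4. The bias at the pairs

Let $U_b=[z_b-3r\tau_*,z_b+3r\tau_*]$, and let $S^b$ be the component of $S_*$ that contains $z_b$. Near $z_b$, we use local coordinates with origin $z_b$ and unit $\tau_*$. We write $t$ for the coordinate of a mean and $x$ for that of an observation. Let $H_0=1$, $H_1=x$ and $H_2=x^2-1$. For $k\le2$, define

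$$A_{b,k}=\lambda\int_{U_b}t^k\,d\Delta,\qquad W_{b,k}=\frac\lambda{m_*}\sum_{i\in*}(H_k1_{S^b})(X_i)-\lambda\int_{S^b}H_kf_*.$$

These are the normalized moment errors of the fit and of the data. Also put

$$y_b=1+\lambda\int_{S^b}|\hat f_*-f_*|,\qquad\mu_b=\widehat G\Big(U_b\setminus\bigcup_aI_a\Big).$$

By (4.18), (4.12), and (4.13) with $j=\infty$,

$$\sum_by_b^2\lesssim J,\qquad\sum_b\lambda\mu_b\lesssim J/\delta.\tag{4.20}$$

The mean of $H_k$ under $N(t,1)$ is $t^k$. Mass outside $U_b$ contributes $O(n^{-40})$ to $\int_{S^b}H_k\hat f_*$. Mass inside $U_b$ contributes at most $Q'/n$ to the integral of $|H_k|\hat f_*$ outside $S^b$. This follows from (4.13) for $|x|\le5r$, and from the normal tail for $|x|>5r$. The same bounds hold for $G$. Hence

$$\frac\lambda{m_*}Z_*(H_k1_{S^b})=W_{b,k}-A_{b,k}+O(Q'n^{-1/2}),\qquad|A_{b,k}|\lesssim y_b.\tag{4.21}$$

Write $w_+=\max(w,0)$ and $w_-=\max(-w,0)$.

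**Lemma 5.** *We have*

$$\sum_b|A_{b,0}-W_{b,0}|\lesssim L^{-3}J,\qquad\sum_b\Big(W_{b,1}+\frac\delta2(W_{b,2})_--A_{b,1}\Big)_+\lesssim\delta\varepsilon^2J.$$

*Proof.* Define three functionals:

$$\zeta_0\Phi=\frac{\Phi(-2\delta)+2\Phi(\delta)}3,\qquad\zeta_1\Phi=\frac{\Phi(\delta)-\Phi(-2\delta)}{3\delta},$$

$$\zeta_2\Phi=\frac{\Phi(\delta+\varepsilon)+\Phi(\delta-\varepsilon)-2\Phi(\delta)}{\varepsilon^2}.$$

Let $\Psi_b(t)=F_*(z_b+\tau_*t)/\lambda$. By (4.14), $\Psi_b+\Phi_b$ is at most $\delta$ everywhere, and is $O(Q'n^{-1/4})$ at $-2\delta$ and at $\delta$. Since $\delta=\varepsilon^4$, Lemma 4 gives

$$|\zeta_0\Psi_b|+|\zeta_1\Psi_b|\le2e_b+Q'n^{-1/4},\qquad\zeta_2\Psi_b\le3\varepsilon^2.\tag{4.22}$$

Let $E_x(t)=e^{tx-t^2/2}$ and $\chi_k(x)=\zeta_kE_x/\zeta_0E_x$. All other atoms of $G$ are at least $L/2$ local units from $S^b$, so their effect is smaller than any power of $n$. Since $1/(p\lambda)=\lambda/m_*$, (4.19) becomes

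$$\zeta_k\Psi_b=\frac\lambda{m_*}Z_*(\chi_k1_{S^b})+O(Q'n^{-1/2}).$$

The pair has mean zero in local coordinates, so $\zeta_0E_x=1+\widetilde O(\delta^2)$ on $S^b$. Taylor expansion in $t$ now gives, uniformly on $S^b$,

$$\chi_0=1,\qquad\chi_1=H_1-\frac\delta2H_2+\widetilde O(\delta^2),\qquad\chi_2=H_2+\widetilde O(\varepsilon^2).$$

The remainders are nonrandom. By (4.16), each remainder $\varrho$ satisfies $(\lambda/m_*)|Z_*(\varrho1_{S^b})|\lesssim y_b\sup_{S^b}|\varrho|$. Combining this with (4.21) and (4.22), we obtain

$$\begin{aligned}|A_{b,0}-W_{b,0}|&\le2e_b+Q'n^{-1/4},\\ \Big|A_{b,1}-W_{b,1}-\frac\delta2(A_{b,2}-W_{b,2})\Big|&\lesssim e_b+\delta^2y_b,\\ (W_{b,2}-A_{b,2})_+&\lesssim\varepsilon^2y_b.\end{aligned}\tag{4.23}$$

Since $\sum_be_b\lesssim L^{-3}J$, the first claim follows.

We next use the positivity of $\widehat G$. The polynomial $P(t)=(t-\delta)(t+2\delta)$ vanishes at the two atoms of the pair, and $P\ge-3\delta^2$. Thus

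$$A_{b,2}+\delta A_{b,1}-2\delta^2A_{b,0}=\lambda\int_{U_b}P\,d\widehat G\ge-3\delta^2\lambda\mu_b-1/n.$$

By (4.20) and (4.21), $\sum_b(A_{b,2})_-\lesssim\delta J$. For any real numbers $A$ and $W$,

$$A-W\ge W_--(W-A)_+-A_-.$$

Apply this to $A_{b,2}$ and $W_{b,2}$ in the second line of (4.23), use the third line, and sum over $b$. ∎

We also need an interpolation bound. Let $\Phi$ be smooth, and let $c_0+c_1t$ agree with $\Phi$ at $-2\delta$ and $\delta$. On $|t|\le3r$, their difference is at most $\frac12|P|\sup|\Phi''|$. So (4.20) gives

$$\Big|\lambda\int_{U_b}\Phi\,d\Delta-c_0A_{b,0}-c_1A_{b,1}\Big|\le Q\sup_{|t|\le3r}|\Phi''(t)|.\tag{4.24}$$

The last element shows that little mass is misplaced away from the pairs. Let

$$\Omega=\mathbb R\setminus\bigcup_bU_b,\qquad\mu=\widehat G\Big(\Omega\setminus\bigcup_vI_{a_v}\Big).$$

**Lemma 6.** $\lambda\mu\lesssim\delta^2J$.

*Proof.* By (4.10),

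$$0\le\int_\Omega(F+F_*+F_\infty)\,d\Delta.\tag{4.25}$$

We bound the three terms. Using $1-1/z\le\log z$ and (4.12),

$$\int_{\mathbb R}F\,d\Delta=\sum_{j\le K}\sum_{i\in j}\Big(1-\frac{f_j}{\hat f_j}(X_i)\Big)\lesssim T.$$

By (4.24) and Lemma 4,

$$\sum_b\Big|\int_{U_b}F\,d\Delta\Big|\lesssim\sum_be_by_b+Q\tau_*\lesssim L^{-3}J\le T.$$

Hence $\int_\Omega F\,d\Delta\lesssim T$.

For $j\in\{*,\infty\}$, let $S'$ and $S''$ be the neighborhoods of $\{a_v\}$ with radii $r\tau_j$ and $3r\tau_j$. By (4.11), observations from the pairs have negligible summands on $\Omega$, and the other observations have negligible summands outside $\Omega$. Therefore

$$\int_\Omega F_j\,d\Delta\le\sum_{i\in j}1_{S'}(X_i)\log\frac{\hat f_j}{f_j}(X_i)-m_j\Delta(\Omega)+o(1).$$

Apply Lemma 1 to $S'$, with $s\le CT$. Since $2(\sqrt{ab}-b)\le a-b$, the sum of logarithms is at most

$$m_j\int_{S'}(\hat f_j-f_j)+\widetilde O(T)\le m_j\{\widehat G(S'')-G(\Omega)\}+\widetilde O(T).$$

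Thus $\int_\Omega F_j\,d\Delta\le-m_j\widehat G(\Omega\setminus S'')+\widetilde O(T)$. Substituting in (4.25) gives $m_\infty\mu\lesssim T$. The lemma follows because $m_\infty\ge\delta\lambda/2$ and $T=\delta^3J$. ∎

## 5. Proofs

**Proof of Theorem 1.** We use the construction of Section 4.1.

STEP 1: *The estimating equation.* Apply (4.15) to $\chi=h_j1_{S_j}$, and remove the indicator using (4.13). Since $\nu$ has total mass zero, $\int h_jf_j=0$, and we get

$$\int F\,d\nu=Y-\sum_{j\le K}m_j\int(\varphi_j*h_j)\,d\Delta+O(Q'),\qquad Y=\sum_{j\le K}\sum_{i\in j}h_j(X_i).$$

Each integral in the sum is $O(Q'n^{-1/2})$ by (4.17). So (4.1) lets us replace $m_j$ by $Nw_j$ at a cost of $O(Q')$.

By Proposition 1(iv), $Y$ has mean zero and variance at most $2N$. By Lemma 4, $|\int F\,d\nu|\le Q\sqrt p\,\lambda\le\sqrt N$. Hence, with probability tending to one,

$$\int y\,d\Delta=\int R\,d\Delta+\widetilde O(N^{-1/2}).\tag{5.1}$$

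STEP 2: *The contribution of $\Omega$.* By Proposition 1(i), $\int_\Omega R\,d\Delta=\int_\Omega R\,d\widehat G$. We split $\Omega$ into three parts.

- On the intervals $I_{a_v}$, we have $|R|\le Q'n^{-2}$.
- Elsewhere within $3r\tau_*$ of a node, $|R|\lesssim2^g\tau_*$ by Proposition 1(iii), and the mass is at most $\mu$.
- The rest of $\Omega$ has mass at most $Q'/n$ by (4.13), and $|R|\le Q$ on the support of $\widehat G$.

Lemma 6 therefore gives

$$\frac\lambda{\tau_*}\Big|\int_\Omega R\,d\Delta\Big|\lesssim2^g\delta^2J.\tag{5.2}$$

STEP 3: *The contribution of the pairs.* Apply (4.24) to $\Phi(t)=R(z_b+\tau_*t)/\tau_*$, for which $|\Phi''|\le Q\tau_*$. By Proposition 1, the interpolation coefficients are nonrandom and satisfy

$$|c_{b,0}|\le C2^gL^2,\qquad2^{-g-1}\le c_{b,1}\le2^{g+1}.$$

Since $2^g\varepsilon^2=8^{-g}$, Lemma 5 and (5.2) yield

$$\frac\lambda{\tau_*}\int R\,d\Delta\ge\sum_b(c_{b,0}W_{b,0}+c_{b,1}W_{b,1})+\delta2^{-g-2}\sum_b(W_{b,2})_--\widetilde O(\delta8^{-g}J).\tag{5.3}$$

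The sets $S^b$ are disjoint. So the first sum has mean zero and variance at most $C4^gL^4J$. Since $\sqrt J\ge2^{60g}$, Chebyshev's inequality absorbs it into the error term.

Each $W_{b,2}$ has mean zero and variance $2+o(1)$. Its fourth moment is bounded, because $m_*p\to\infty$. Hölder's inequality then gives $\mathbb E(W_{b,2})_-\ge c_1$ for an absolute constant $c_1>0$. By the Efron–Stein inequality,

$$\operatorname{Var}\sum_b(W_{b,2})_-\le\frac{C\lambda^2}{m_*}\sum_b\int_{S^b}H_2^2f_*\le CJ.$$

Hence $\sum_b(W_{b,2})_-\ge c_1J/2$ with probability tending to one. By (5.3) and (4.1), for some constant $c_2>0$,

$$\int R\,d\Delta\ge c_2\sqrt{V/N}\,\delta\,2^{-g}J=c_2N^{-1/2}\big(2^{-117}q^{1/4}\big)^g\ge c_2N^{-1/2}8^g.$$

Together with (5.1) and $N\asymp n$, this proves (2.1) with $c=1/B'$.

STEP 4: *From the mean to the regret.* Multiply the equality in (F1) by $y$ and integrate against $\widehat G$. This gives

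$$\frac1n\sum_i\hat\theta_i^{(0)}=\int y\,d\widehat G.$$

The $\theta_i^*$ are independent, lie in $[0,1]$, and have mean $\int y\,dG$. So, with probability tending to one,

$$\frac1n\sum_i(\hat\theta_i^{(0)}-\theta_i^*)^2\ge\Big\{\frac1n\sum_i(\hat\theta_i^{(0)}-\theta_i^*)\Big\}^2\ge\frac14n^{-1+2c}.$$

Taking expectations proves (2.2). ∎

**Proof of Theorem 2.** Rescale so that $\sigma_u=1$. Write $\mathcal N=\mathcal N_n(G)\ge1$, $\hat\theta=\hat\theta^{(\gamma)}$, $f_i=f_{G,\sigma_i}$ and $\hat f_i=f_{\widehat G_\gamma,\sigma_i}$. We bound the total regret $n\,\mathrm{Reg}(\hat\theta)$.

STEP 1: *Reductions.* By (F1) and (F3),

$$\sigma_i\hat f_i(X_i)\ge\frac{\sigma_i^2}{\sqrt{2\pi}\,n},\qquad(\hat\theta_i-X_i)^2\le2\sigma_i^2\log\frac n{\sigma_i^2}\le C\log n.\tag{5.4}$$

Also $\mathbb E(\theta_i^*-X_i)^4\le3\sigma_i^4$. Hence an event of probability $O(n^{-2})$ contributes $O(1)$ to the total regret. So do all the indices with $\sigma_i<1/n$.

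For integers $0\le k\le\log_2(\kappa\wedge n)$, form the groups $\mathcal I_k=\{i:2^{-k-1}<\sigma_i\le2^{-k}\}$. An ungrouped index has $\sigma_i<1/n$. If there are any such indices, then $\kappa>n$, and their weights $\sigma_i^\gamma$ sum to at most $n^{1-\gamma}\le2\Gamma$. For grouped indices, (5.4) shows that $\hat\theta_i=\tilde t_{\widehat G_\gamma}(X_i,\sigma_i)$.

Among the intervals defining $\mathcal N$, take those with $G$-mass at least $1/n$, and let $S$ be the $r$-neighborhood of their union. Then $\mathbb P(X_i\notin S)\le2\mathcal N/n$. Also, $S$ is covered by $C2^k\mathcal N$ intervals of length $2^{-k}\sqrt{\log n}$.

For a grouped index $i$, the event that $X_i\notin S$ or $\sigma_if_i(X_i)<n^{-6}$ has probability at most $C\mathcal N/n$. This event depends only on $X_i$. By (5.4), conditional Jensen's inequality for $\theta_i^*-X_i$, and the normal tail bound, these events contribute at most $C\mathcal N\log n$ in all. It remains to bound the expectation of $\sum_k\sum_{i\in\mathcal I_k}\sigma_i^2D_i(\widehat G_\gamma)$, where

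$$D_i(H)=1_S(X_i)\,\sigma_i^{-2}\{\tilde t_H(X_i,\sigma_i)-\tilde t_G(X_i,\sigma_i)\}^2\le C\log n.$$

STEP 2: *A weighted Hellinger bound.* Put

$$b_i(H)=1-\int_S\sqrt{f_{H,\sigma_i}f_i}\ \ge\ \tfrac12d^2(f_{H,\sigma_i},f_i).$$

We compare $\widehat G_\gamma$ with $G^+=(1-1/n)G+G^X/n$, where $G^X$ is the empirical distribution of the observations. For every $i$,

$$\log\frac{\hat f_i}{f_{G^+,\sigma_i}}(X_i)\le\min\Big\{2\log n,\ \log\frac{\hat f_i}{f_i}(X_i)+\frac2n\Big\}.$$

The left sides have a nonnegative sum with weights $\sigma_i^\gamma$. Use the second bound for grouped indices with $X_i\in S$, and the first bound otherwise. Apply Lemma 1 to each group with $c_i=(2^k\sigma_i)^\gamma$, multiply by $2^{-\gamma k}$, and sum. Outside an event of probability $O(n^{-2})$,

$$\sum_k\sum_{i\in\mathcal I_k}\sigma_i^\gamma b_i(\widehat G_\gamma)\le C\Gamma\mathcal N\log^2n+(\log n)\,\#\{i:X_i\notin S\}.\tag{5.5}$$

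The last count has expectation at most $2\mathcal N$.

STEP 3: *From densities to rules.* For fixed $H$, (F3) gives $\mathbb ED_i(H)\le C(\log n)^3(b_i(H)+1/n)$. For each group, take one representative $H$ from each class of (F2) with $a=4$. By Bernstein's inequality, with probability at least $1-n^{-3}$, all the representatives satisfy

$$\sum_{i\in\mathcal I_k}D_i(H)\le2\sum_{i\in\mathcal I_k}\mathbb ED_i(H)+C2^k\mathcal N\log^3n.$$

Within a class, $\sum_iD_i$ varies by $O(1)$, and $\sum_ib_i$ varies by $O(2^k\mathcal N)$, as in the proof of Lemma 1. So, for all $H$ simultaneously,

$$\sum_{i\in\mathcal I_k}D_i(H)\le C(\log n)^3\Big\{\sum_{i\in\mathcal I_k}b_i(H)+2^k\mathcal N\Big\}.$$

On $\mathcal I_k$ we have $\sigma_i^2\le2^{-\gamma k}\le4\sigma_i^\gamma$. Take $H=\widehat G_\gamma$, multiply by $2^{-\gamma k}$, sum over $k$, and use (5.5). The total regret is at most $C\Gamma\mathcal N(\log n)^5$. ∎

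## References

[1] Chen, J. Empirical Bayes when estimation precision predicts parameters. arXiv:2212.14444.

[2] Chen, J. and Wu, Y. (2026). Sharp regret–Hellinger bounds and optimal rates for Gaussian empirical Bayes via polynomial approximation. arXiv:2605.02070.

[3] Han, Y., Martínez León, U. and Qian, J. (2026). Local statistical adaptation of the nonparametric maximum likelihood estimator in mixture models. arXiv:2612.29396.

[4] Jiang, W. (2020). On general maximum likelihood empirical Bayes estimation of heteroscedastic IID normal means. *Electron. J. Statist.* **14** 2272–2297.

[5] Jiang, W. and Zhang, C.-H. (2009). General maximum likelihood empirical Bayes estimation of normal means. *Ann. Statist.* **37** 1647–1684.

[6] Kiefer, J. and Wolfowitz, J. (1956). Consistency of the maximum likelihood estimator in the presence of infinitely many incidental parameters. *Ann. Math. Statist.* **27** 887–906.

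[7] Lindsay, B. G. (1995). *Mixture Models: Theory, Geometry and Applications.* IMS, Hayward, CA.

[8] Neyman, J. and Scott, E. L. (1948). Consistent estimates based on partially consistent observations. *Econometrica* **16** 1–32.

[9] Polyanskiy, Y. and Wu, Y. (2021). Sharp regret bounds for empirical Bayes and compound decision problems. arXiv:2109.03943.

[10] Saha, S. and Guntuboyina, A. (2020). On the nonparametric maximum likelihood estimator for Gaussian location mixture densities with application to Gaussian denoising. *Ann. Statist.* **48** 738–762.

[11] Soloff, J. A., Guntuboyina, A. and Sen, B. (2025). Multivariate, heteroscedastic empirical Bayes via nonparametric maximum likelihood. *J. R. Stat. Soc. Ser. B* **87** 1–32.

[12] Tao, T. (2001). Global regularity of wave maps II. Small energy in two dimensions. *Comm. Math. Phys.* **224** 443–544.

[13] Zhang, C.-H. (2009). Generalized maximum likelihood estimation of normal mixture densities. *Statist. Sinica* **19** 1297–1318.

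[14] Zhang, Y. and Volgushev, S. (2026). Adaptivity of the NPMLE to finitely discrete mixing distributions in Gaussian/Poisson mixtures. arXiv:2604.12087.
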